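# Stochastic Gradient Descent along Hilbert Scales: Changing Norms, a Law of Cosines and Earliest Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Running stochastic gradient descent (SGD) in a weaker space of a Hilbert scale preconditions it and permits earlier stopping. We ask how much more can be gained if the space may change from step to step. We study least squares regression on the $d$-dimensional torus, with a target of Sobolev smoothness $r$ and a design density of Hölder smoothness $\beta$. For every polynomial iteration budget and every number $J$ of Sobolev spaces used, we determine the smallest worst-case risk up to constants. As long as the spaces involved have bounded kernels, the minimax rate is first reached after $n^{\sigma/(2r+d)}$ iterations, where
$$r=\sigma+\beta+2\sqrt{\sigma\beta}\,\cos\frac{\pi}{J+1}.$$
Thus $\sigma$ falls from $r-\beta$ for one space to $(\sqrt r-\sqrt\beta)^2$ for arbitrarily many. A single distribution shows that these exponents cannot be improved, even if all parameters are tuned with knowledge of the sample and the target.

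## 1 Introduction

A gradient step for least squares regression depends on the norm in which the gradient is taken. A Hilbert scale offers a one-parameter family of norms. Mücke and Reiss [10] showed that moving SGD to a weaker one acts as a preconditioner, so that the same accuracy is reached after fewer iterations. Nothing in their recursion forces the norm to stay the same throughout a run. This leads to our question: *how early can one stop if every step may use its own space of the scale?*

If the generator of the scale commutes with the covariance operator, the weakest admissible norm is the fastest on every frequency, and there is little to decide. Otherwise, a step that removes error at a low frequency also creates error at high frequencies. The weaker the norm, the more it creates, and so the sequence of norms matters.

Regularization in Hilbert scales goes back to Natterer [12], and Landweber iteration in this setting was analyzed in [13]. Egger and Neubauer [4] used a weaker norm as a preconditioner and reduced the number of iterations to its square root. The implicit methods in [5] vary the regularization parameter within one space. In learning theory, [14] treats spectral algorithms in Hilbert scales and [10] treats tail-averaged mini-batch SGD, building on [7, 9]. Acceleration by Sobolev norms is studied in [8] under a commutativity assumption, and [17] studies the stability of multipass SGD with a mismatched preconditioner. All these works keep the norm fixed. A different line of work builds the preconditioner from the covariance or an estimate of it [2, 15, 18].

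The idea of working from coarse to fine is also old. It underlies cascadic multigrid [3] and multilevel interpolation with kernels of decreasing smoothness [11], and [1] shrinks a kernel bandwidth during training. To our knowledge, neither upper nor lower bounds are available for gradient methods whose index in a Hilbert scale varies.

We give matching bounds of both kinds for the Sobolev scale. For Hölder designs, every additional space saves a power of $n$ in the stopping time, until the weakest admissible space is reached. For designs that are only bounded above and below, no schedule beats the square-root reduction at the minimax rate. With a smaller budget, however, changing the norm still improves the rate, according to a logarithmic law. The upper bounds rest on an extension of the Heinz inequality beyond its usual range, with an explicit remainder. The lower bounds use designs for which every gradient step acts on the Fourier coefficients of the error by a nonnegative matrix.

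**Outline.** Section 2 fixes the model and recalls what is known for a fixed norm. Section 3 introduces the exponents that govern a sequence of norms. Section 4 states and discusses the results, and Section 5 evaluates them in examples. The proofs are in the Appendix.

## 2 Preconditioning in the Sobolev Scale: State of the Art

Let $\mathcal X=(\mathbb R/2\pi\mathbb Z)^d$ carry the uniform probability measure, with $L^2$-norm $\|\cdot\|$. The operator $L=(I-\Delta)^{1/2}$ multiplies the Fourier coefficient $g[k]$, $k\in\mathbb Z^d$, by $\langle k\rangle=(1+|k|^2)^{1/2}$. It generates the Sobolev scale $H^s$, with norms $\|g\|_s=\|L^sg\|$. For $s>d/2$, the space $H^s$ has the bounded reproducing kernel $K_x^s=L^{-2s}\delta_x$.

We fix a lowest admissible index $s_\circ>d/2$ and parameters $r\ge 2s_\circ$, $\beta\ge0$ and $B\ge2$. Put $\kappa^2=\sum_k\langle k\rangle^{-2s_\circ}\geq 1$. We observe an i.i.d. sample $(x_i,y_i)_{i\le n}$ from a distribution $\rho$ with regression function $f_\rho$.

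**Assumption 2.1 (Design).** The marginal $\rho_X$ has a density $p$ with $B^{-1}\le p\le B$. For every $M\ge1$ there is a real trigonometric polynomial $p_M$ with frequencies $|k|\le M$ such that $\|p-p_M\|_\infty\le BM^{-\beta}$.

For $\beta>0$, this is Hölder–Zygmund smoothness of order $\beta$. For $\beta=0$, the second requirement is void.

**Assumption 2.2 (Target and Noise).** We have $\|f_\rho\|_r\le1$, and $|y-f_\rho(x)|\le1$ almost surely.

Let $\mathcal P$ be the class of these distributions. The excess risk of $f$ is $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$. The classical minimax rate for smoothness $r$ [16] is
$$n^{-2\tau_0},\qquad \tau_0:=\frac r{2r+d}<\frac12 .$$

To recover the setting of [10], take $H^r$ as the base space, so that their index $s$ is our $r+s$. The bounds on $p$ give both of their link conditions. SGD in $H^r$ with a constant step-size is stopped after about $n^{2\tau_0}$ iterations, and SGD in $H^s$ after about $n^{2s/(2r+d)}$ iterations.

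The latter result requires a source condition with respect to the covariance operator of $H^s$. The Heinz inequality supplies it when $2s\ge r$, which gives the square-root reduction to $n^{\tau_0}$ iterations. Weaker norms require an additional hypothesis, such as commutativity [8] or a lifting condition [14].

## 3 Ladders in Hilbert Scales: Theory and Examples

We call $\sigma=2s$ the *order* of the space $H^s$. In $T$ steps, this space resolves frequencies up to $T^u$, where $u=1/\sigma$.

**Definition 3.1 (Ladder).** A *ladder* of length $J$ is a sequence $1/r\le u_1\le\dots\le u_J$, with orders $\sigma_j=1/u_j$. Put $u_0=\phi_0=0$ and
$$\phi_j=\min\Big\{ru_j,\ \min_{0\le i<j}\Big[\phi_i+\frac{u_j-u_i}{u_{i+1}}+\beta u_j\Big]\Big\}.\tag{3.1}$$
Let $\Phi_J(u)$ be the maximum of $\phi_J$ over all ladders with $u_J=u$, and let $\Phi_\infty=\sup_J\Phi_J$.

The maximum exists because $\phi_J$ is continuous. Deleting a repeated entry does not change the final value in (3.1), so $\Phi_J$ is nondecreasing in $J$.

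Informally, $T^{-\phi_j}$ is the error left at frequency $T^{u_j}$ after $j$ stages. The target itself contributes $T^{-ru_j}$. While stage $i+1$ removes the error at frequency $T^{u_i}$, the density moves a fraction $T^{-\beta u_j}$ of the gradient to frequency $T^{u_j}$. There the preconditioner is smaller by the factor $T^{-(u_j-u_i)/u_{i+1}}$.

The following examples are verified in Appendix F.1.

**Example 3.2 (Bounded Designs).** Let $\beta=0$ and $\theta=ru$. Then $\Phi_1(u)=1$, and for $J\geq2$,
$$\Phi_J(u)=1+(J-1)\big(1-\theta^{-1/(J-1)}\big),\qquad \Phi_\infty(u)=1+\log\theta .$$
The optimal ladders are geometric. In the commuting case, the corresponding exponent is $\theta$.

**Example 3.3 (Lossless Ladders).** Let $J<\infty$, $\vartheta=\pi/(J+1)$ and $\sigma=1/u\le r$. Then $\Phi_J(u)=ru$ if and only if
$$r\le\sigma+\beta+2\sqrt{\sigma\beta}\cos\vartheta .\tag{3.2}$$
In that case, an optimal ladder has the orders
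$$\sigma_j=\min\Big\{r,\ \sigma+\sqrt{\sigma\beta}\,\frac{\sin((j+1)\vartheta)}{\sin(j\vartheta)}\Big\},\qquad j=1,\dots,J.\tag{3.3}$$
Moreover, for all $u\ge1/r$,
$$\Phi_\infty(u)\le2\sqrt{ru}-1+\beta u.\tag{3.4}$$

## 4 SGD along Hilbert Scales: Learning Rates

### 4.1 SGD with a Changing Norm

Starting from $f_0=0$, we run
$$f_t=f_{t-1}-\frac{\gamma_t}{b_t}\sum_{i\in I_t}\big(f_{t-1}(x_i)-y_i\big)K^{s_t}_{x_i},\qquad t=1,\dots,T,\tag{4.1}$$
and return $\bar f=\sum_{t=0}^T\pi_tf_t$. The batch $I_t$ consists of $b_t$ independent uniform draws from $\{1,\dots,n\}$. The value $b_t=\infty$ stands for the full empirical gradient. With constant parameters and tail-averaging, this is the algorithm of [10].

**Definition 4.1 (Schedule).** A *schedule* consists of indices $s_t\ge s_\circ$, step-sizes $\gamma_t\in[0,1]$, batch sizes $b_t$, and weights $\pi_t\ge0$ summing to one. For $J\in\mathbb N\cup\{\infty\}$, let $\mathfrak S_J(T)$ be the set of schedules of length $T$ whose indices take at most $J$ values, in any order. Put
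$$\mathcal R_J(n,T)=\inf_{\mathfrak S_J(T)}\ \sup_{\rho\in\mathcal P}\ \mathbb E\|\bar f-f_\rho\|_\rho^2 .$$

Every covariance operator in the scale has norm at least one, as the constant function shows. Hence $\gamma_t\le1$ follows from the usual requirement that the step-size times this norm be at most one. In particular, it follows from the step-size condition in [10].

From now on, $T=T_n=\lceil n^\tau\rceil$ with $0<\tau\le\tau_0$. Larger budgets are not needed, since $\tau_0$ already gives the minimax rate.

### 4.2 Descending the Scale

Let $u_1<\dots<u_J\le1/(2s_\circ)$ be a ladder. Its *descending schedule* consists of $J$ stages, with $2s_t=\sigma_j$ during stage $j$. Each of the first $J-1$ stages has $\lfloor T/(2J)\rfloor$ steps, and the last stage has the remaining ones. The step-size $\gamma$ and the batch size $b$ are constant. The output is the uniform average of the iterates with $t>T/2$.

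**Theorem 4.2 (Excess Risk).** Fix such a ladder and $\gamma\in(0,\kappa^{-2}]$. For $n$ sufficiently large and every $b\ge n/T$, the descending schedule satisfies
$$\sup_{\rho\in\mathcal P}\mathbb E\|\bar f-f_\rho\|_\rho^2\ \lesssim\ T^{-2\phi_J}+\frac{T^{du_J}}n .$$

The proof is in Appendices B–D. The choice $b=\lceil n/T\rceil$ amounts to one pass over the data. Optimizing the ladder leads to the exponent
$$\alpha_J(\tau)=\sup_{1/r\le u\le1/(2s_\circ)}\min\big\{2\tau\,\Phi_J(u),\ 1-d\tau u\big\}.\tag{4.2}$$
For finite $J$, the supremum is attained, by compactness of the set of ladders. Also, $\alpha_\infty=\sup_J\alpha_J$.

### 4.3 Optimality and Earliest Stopping

Write $\mathbb E'$ for the expectation over the batches, given the sample.

**Theorem 4.3 (Lower Bound).**

**(a)** For finite $J$, we have $\mathcal R_J(n,T_n)\gtrsim n^{-\alpha_J(\tau)}$.

**(b)** There is one distribution $\rho^*\in\mathcal P$ with the following property. Let $J\le\infty$, $\tau\in(0,\tau_0]$ and $\epsilon>0$. For $n$ sufficiently large, with probability at least $1/20$ over the sample,
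$$\mathbb E'\|\bar f-f_{\rho^*}\|_{\rho^*}^2\ge n^{-\alpha_J(\tau)-\epsilon}\quad\text{simultaneously for all schedules in }\mathfrak S_J(T_n).$$

The proof is in Appendix E. The two theorems together answer our question.

**Corollary 4.4 (Exact Rates).** For finite $J$, we have $\mathcal R_J(n,T_n)\asymp n^{-\alpha_J(\tau)}$. Moreover, $\mathcal R_\infty(n,T_n)=n^{-\alpha_\infty(\tau)+o(1)}$.

**Corollary 4.5 (Law of Cosines).** For $J\le\infty$, let $\Sigma_J$ be the least $\sigma\ge2s_\circ$ satisfying (3.2), where $\vartheta=0$ if $J=\infty$. Put
$$\tau_J=\frac{\Sigma_J}{2r+d}.$$

**(a)** For finite $J$, one pass with the orders (3.3) for $\sigma=\Sigma_J$, with repetitions deleted, attains the rate $n^{-2r/(2r+d)}$ in $\lceil n^{\tau_J}\rceil$ iterations. As $J\to\infty$, we have $\tau_J\downarrow\tau_\infty$.

**(b)** For $J\le\infty$ and $\tau<\tau_J$, we have $\alpha_J(\tau)<2r/(2r+d)$. Thus every schedule in $\mathfrak S_J(T_n)$ misses the minimax rate by a power of $n$.

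**Corollary 4.6 (Logarithmic Law).** Let $\beta=0$. Then $\tau_J=\tau_0$ for all $J$, and
$$\alpha_1(\tau)=2\tau,\qquad \alpha_\infty(\tau)=2\tau\Big(1+\log\min\Big\{\theta_\tau,\frac r{2s_\circ}\Big\}\Big),$$
where $\theta_\tau\ge1$ solves $2(1+\log\theta)+d\theta/r=1/\tau$.

Several remarks are in order.

**(a) The gain from changing the norm.** Suppose $0<\beta<r$ and $(\sqrt r-\sqrt\beta)^2\geq2s_\circ$. Then $\Sigma_J$ decreases strictly from $r-\beta$ to $(\sqrt r-\sqrt\beta)^2$. For small $\beta$, a fixed norm gains $\beta$ over the link condition, whereas a changing norm gains about $2\sqrt{r\beta}$. The largest batch size at which one pass is minimax optimal grows accordingly, with exponent $1-\tau_J$.

**(b) Link conditions.** For $\beta=0$, the design assumption is exactly a two-sided link condition. Corollary 4.6 shows that the square-root reduction of [4, 10] is then optimal among all schedules.

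**(c) Tuning.** No exponent is improved by returning to stronger norms, varying the step-size, making more passes, or averaging differently. Since Theorem 4.3(b) holds for all schedules at once, it also covers schedules selected from the data or by an oracle. The density of $\rho^*$ is a continuous lacunary series within one percent of the uniform density.

**(d) Scope.** The results concern the recursion (4.1) on the torus. The lower bounds do not cover momentum, step-sizes above one, or preconditioners other than powers of $L$. Preconditioners built from the covariance can need only logarithmically many iterations [2, 15], at the price of constructing and applying them.

## 5 Numerical Illustrations

The following numbers are evaluations of the formulas above for $d=2$, $r=9$ and $s_\circ=3/2$. The minimax rate is $n^{-0.9}$.

**(1) Earliest stopping.** The table lists the exponent $\tau_J$ of the stopping time.

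| | $J=1$ | $J=2$ | $J=3$ | $J=\infty$ |
|---|---|---|---|---|
| $\beta=0$ | 0.450 | 0.450 | 0.450 | 0.450 |
| $\beta=1/4$ | 0.438 | 0.370 | 0.345 | 0.313 |
| $\beta=1$ | 0.400 | 0.281 | 0.244 | 0.200 |

For $\beta=1$ and $J=3$, the optimal orders are approximately $8$, $6.44$ and $4.88$.

**(2) A fixed budget.** Let $\beta=0$ and $T=\lceil n^{1/4}\rceil$. The risk exponent $\alpha_J$ is $0.5$ for one space, $0.833$ for two, and $0.881$ for arbitrarily many.

# Appendix

## A Notation

Throughout, $n$ is sufficiently large. Constants may depend on the fixed parameters of the model, on $\tau$, and on the length of the ladder. In Appendices B–D, they may also depend on the orders, on $\gamma$, and on the auxiliary exponent $\ell$. They never depend on $n$, $b$ or $\rho\in\mathcal P$.

The covariance operator of $H^s$ and its empirical version are
$$A_sg=L^{-2s}(pg),\qquad \hat A_sg=\frac1n\sum_ig(x_i)K^s_{x_i}.$$
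Both are positive and self-adjoint on $H^s$, with norm at most $\kappa^2$. Their quadratic forms are $\|g\|_\rho^2$ and $\|g\|_{\mathbf x}^2:=\frac1n\sum_ig(x_i)^2$. We also have $\|g\|_\infty\le\kappa\|g\|_s$. Define the signed measures
$$\eta=\frac1n\sum_i\delta_{x_i}-\rho_X,\qquad \zeta=\frac1n\sum_i\big(y_i-f_\rho(x_i)\big)\delta_{x_i}.$$

Let $g_t$ be the iterates (4.1) with full gradients. The recursion is affine, so $\mathbb E'f_t=g_t$. As in [7, 9, 10], we split the error into three parts:
$$f_t-f_\rho=-e_t+h_t+\mu_t.\tag{A.1}$$
Here $\mu_t=f_t-g_t$ is the SGD fluctuation. The approximation error is given by $e_0=f_\rho$ and $e_t=(I-\gamma_tA_{s_t})e_{t-1}$. The estimation error $h_t=g_t-f_\rho+e_t$ satisfies $h_0=0$ and
$$h_t=(I-\gamma_t\hat A_{s_t})h_{t-1}+\gamma_tL^{-2s_t}(\zeta+e_{t-1}\eta).\tag{A.2}$$
A bar denotes the average with weights $\pi_t$, and $a\vee b=\max\{a,b\}$.

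## B Calculations in Hilbert Scales

**Lemma B.1 (Heinz–Kato Inequality [6]).** Let $L_1,L_2$ be positive self-adjoint operators on Hilbert spaces $H_1,H_2$. Suppose $S:H_1\to H_2$ has norm at most $C$, maps $\mathcal D(L_1)$ into $\mathcal D(L_2)$, and satisfies $\|L_2Sg\|\le C\|L_1g\|$. Then for $\theta\in[0,1]$, it maps $\mathcal D(L_1^\theta)$ into $\mathcal D(L_2^\theta)$, and $\|L_2^\theta Sg\|\le C\|L_1^\theta g\|$.

For $\ell>0$ and $M\ge1$, define the modulus and the spectral tail
$$\omega_\ell(g,M)=\|\min\{1,L/M\}^\ell g\|,\qquad Q(g,z)=\|\mathbf 1(L>z)g\|.$$
By Fubini's theorem,
$$\omega_\ell(g,M)^2=\frac{2\ell}{M^{2\ell}}\int_0^Mz^{2\ell-1}Q(g,z)^2\,dz,\qquad \|g\|_\ell^2=2\ell\int_0^\infty z^{2\ell-1}Q(g,z)^2\,dz.\tag{B.1}$$

**Lemma B.2.** Let $q\in\{p,1/p\}$ and $0<\ell\ne\beta$. For all $g\in L^2$ and $M\geq1$,
$$\omega_\ell(qg,M)\lesssim\omega_\ell(g,M)+M^{-\beta}\|g\|.$$

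*Proof.* We first recall why $1/p$ has the approximation property of Assumption 2.1, with another constant. Only $\beta>0$ needs an argument. Choose $M_0\geq1$ with $BM_0^{-\beta}\le1/(2B)$ and an integer $l>\beta$, and let $M=2^iM_0$.

Bernstein's inequality for trigonometric polynomials and the Leibniz rule show that
$$\frac1{p_{2M}}-\frac1{p_M}=\frac{p_M-p_{2M}}{p_Mp_{2M}}$$
has $C^l$-norm $\lesssim M^{l-\beta}$. Summing gives $\|1/p_M\|_{C^l}\lesssim M^{l-\beta}$. By Jackson's theorem, $1/p_M$ is within $CM^{-l}\|1/p_M\|_{C^l}\lesssim M^{-\beta}$ of a polynomial with frequencies $|k|\le M$. Since $\|1/p-1/p_M\|_\infty\lesssim M^{-\beta}$, the property follows for these $M$, and then for all $M\geq1$ by monotonicity.

Now let $z\ge2$, and let $q_{z/2}$ be the approximant of $q$ of degree $z/2$. Since $\langle k+k'\rangle\le\langle k\rangle+|k'|$, the product of $q_{z/2}$ and $\mathbf 1(L\le z/2)g$ has no component with $L>z$. Hence
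$$Q(qg,z)\lesssim Q(g,z/2)+z^{-\beta}\|g\|.$$
For $z<2$, the first term alone suffices, because it equals $\|g\|$. Inserting this in (B.1) and using $\ell\neq\beta$, we get
$$\omega_\ell(qg,M)\lesssim\omega_\ell(g,M)+(M^{-\beta}+M^{-\ell})\|g\|.$$
Finally, $M^{-\ell}\|g\|\le\omega_\ell(g,M)$ because $L\ge1$. ∎

Fix an order $\sigma=2s\geq2s_\circ$. On $L^2(\rho_X)$, the operator $A_s$ is self-adjoint, positive and injective, with norm at most $\kappa^2$ and range $H^\sigma$. Therefore $\tilde L=A_s^{-1/\sigma}$ generates a second Hilbert scale, and
$$\tilde L^\sigma g=p^{-1}L^\sigma g,\qquad g\in\mathcal D(\tilde L^\sigma)=H^\sigma.\tag{B.2}$$
Put $\tilde\omega_\ell(g,M)=\|\min\{1,\tilde L/M\}^\ell g\|_\rho$. The two scales agree up to the index $\sigma$. The next lemma compares them beyond it.

**Lemma B.3 (Heinz Inequality with Remainder).** Let $\ell>0$ with $\ell-\beta\notin\sigma\mathbb Z$. Uniformly in $g\in L^2$ and $M\ge1$, with all moduli evaluated at $(g,M)$,
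$$\tilde\omega_\sigma\asymp\omega_\sigma,\qquad \tilde\omega_\ell\lesssim\omega_\ell+M^{-\beta}\omega_\sigma,\qquad \omega_\ell\lesssim\tilde\omega_\ell+M^{-\beta}\tilde\omega_\sigma .$$

*Proof.* We have
$$\omega_\ell(g,M)\le\inf_{g'}\big\{\|g-g'\|+M^{-\ell}\|L^\ell g'\|\big\}\le2\omega_\ell(g,M),$$
where the second inequality follows by taking $g'=\mathbf 1(L\le M)g$. The same holds for $\tilde\omega_\ell$, with $\tilde L$ and $\|\cdot\|_\rho$. By (B.2), Lemma B.1 applies to the identity between $L^2$ and $L^2(\rho_X)$ in both directions. Hence the two infima are comparable for $\ell\le\sigma$, and $\omega_\ell\asymp\tilde\omega_\ell$ in that range.

We now pass from $\ell\neq\beta$ to $\ell+\sigma$, omitting $M$ from the notation. Let $g'=\mathbf 1(L\le M)g$ and $h=(L/M)^\sigma g'$. Then
$$\|g-g'\|\le\omega_{\ell+\sigma}(g),\qquad \omega_\ell(h)\le\omega_{\ell+\sigma}(g),\qquad \|h\|\le\omega_\sigma(g).$$
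By (B.2), $(\tilde L/M)^\sigma g'=h/p$. The induction hypothesis and Lemma B.2 give
$$\tilde\omega_{\ell+\sigma}(g')\le\tilde\omega_\ell(h/p)\lesssim\omega_\ell(h/p)+M^{-\beta}\|h\|\lesssim\omega_\ell(h)+M^{-\beta}\|h\|.$$
Adding $\tilde\omega_{\ell+\sigma}(g-g')\lesssim\|g-g'\|$ proves the bound on $\tilde\omega_{\ell+\sigma}(g)$.

For the other bound, take $g'=\mathbf 1(\tilde L\le M)g$ and $h=(\tilde L/M)^\sigma g'$. The three elementary estimates now hold with $\tilde\omega$ and $\|\cdot\|_\rho$. Since $(L/M)^\sigma g'=ph$, Lemma B.2 and the induction hypothesis give
$$\omega_{\ell+\sigma}(g')\le\omega_\ell(ph)\lesssim\omega_\ell(h)+M^{-\beta}\|h\|\lesssim\tilde\omega_\ell(h)+M^{-\beta}\|h\|_\rho .$$
We conclude in the same way. ∎

## C Error Bounds for Gradient Descent along Hilbert Scales

In Appendices C and D, we work under the hypotheses of Theorem 4.2. Put $N_j=T^{u_j}$ and $\mathcal N=N_J^d$. Then $\mathcal N\le T$ and $T^2/n\to0$.

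### C.1 Bounding the Approximation Error

Fix $\ell\ge r$ with $\ell-\beta\notin\sigma_j\mathbb Z$ for all $j$.

**Lemma C.1 (One Stage).** Let $R=(I-\gamma A_{\sigma_j/2})^t$ with $t\ge\lfloor T/(2J)\rfloor$. For $g\in H^{\sigma_j}$, $M\ge1$ and $M'=M\vee N_j$,
$$\omega_\ell(Rg,M)\lesssim\omega_\ell(g,M')+(M')^{-\sigma_j-\beta}\|g\|_{\sigma_j}.$$

*Proof.* Use the scale $\tilde L$ of order $\sigma=\sigma_j$. For $0<a\le1/\gamma$, we have $(1-\gamma a)^t\lesssim\min\{1,(Ta)^{-\ell/\sigma}\}$. Hence $\|Rg\|\lesssim\tilde\omega_\ell(g,N_j)$, which bounds the left side when $M\le N_j$.

Moreover, $R$ is a contraction on $L^2(\rho_X)$ that commutes with $\tilde L$. For $M>N_j$, Lemma B.3 therefore gives
$$\omega_\ell(Rg,M)\lesssim\tilde\omega_\ell(g,M)+M^{-\beta}\tilde\omega_\sigma(g,M).$$
In both cases, apply Lemma B.3 to $g$ and use $\omega_\sigma(g,M')\le(M')^{-\sigma}\|g\|_\sigma$. ∎

**Proposition C.2.** For every $t>T/2$, we have $\|e_t\|\lesssim T^{-\phi_J}$.

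*Proof.* Let $e^{(0)}=f_\rho$. For $1\le j<J$, let $e^{(j)}$ be the approximation error after stage $j$, and let $e^{(J)}=e_t$. Define
$$W_j(M)=M^{-r}+M^{-\beta}\sum_{i=0}^{j-1}T^{-\phi_i}(N_i/M)^{\sigma_{i+1}}.$$
By (3.1), $W_j(N_j)\le(j+1)T^{-\phi_j}$. We show by induction that
$$\omega_\ell(e^{(j)},M)\lesssim W_j(M\vee N_j)\quad(M\geq1),\qquad \|e^{(j)}\|_{\sigma_{j+1}}\lesssim N_j^{\sigma_{j+1}}T^{-\phi_j}\quad(j<J).$$
For $j=0$, both bounds follow from $\|f_\rho\|_r\le1$ and $\sigma_1\le r\le\ell$.

Given both bounds for $j-1$, Lemma C.1 yields, with $M'=M\vee N_j\geq N_{j-1}$,
$$\omega_\ell(e^{(j)},M)\lesssim W_{j-1}(M')+(M')^{-\beta}T^{-\phi_{j-1}}(N_{j-1}/M')^{\sigma_j}=W_j(M').$$
Every term of $W_j$ decays at least as fast as $M^{-\sigma_j}$, and $Q(g,z)\le\omega_\ell(g,z\vee1)$. Thus
$$Q(e^{(j)},z)\lesssim T^{-\phi_j}\min\{1,(N_j/z)^{\sigma_j}\}.$$
Since $\sigma_{j+1}<\sigma_j$, the second bound follows from (B.1).

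The proposition is the first bound for $j=J$ and $M=1$. ∎

### C.2 Bounding the Estimation Error

Let $\Omega$ be the event on which, for each index $s=\sigma_j/2$,
$$A_s+T^{-1}\preceq2(\hat A_s+T^{-1})\quad\text{on }H^s.\tag{C.1}$$
We use the norms
$$|g|_s^2=\|(\hat A_s+T^{-1})^{1/2}g\|_s^2=\|g\|_{\mathbf x}^2+T^{-1}\|g\|_s^2 .$$
They do not increase when $s$ is lowered. On $\Omega$, we have $\|g\|_\rho^2\le2|g|_s^2$.

**Proposition C.3.** We have $\|e_t\|_{s_t}\le1$ for all $t$. Moreover, there is a random variable $Z\geq0$ with $\mathbb EZ^2\lesssim\mathcal N/n$ such that $\max_t|h_t|_{s_t}\lesssim Z$ on $\Omega$.

*Proof.* Since $0\preceq\gamma A_s\preceq I$,
$$\|e_t\|_{s_t}^2\le\|e_{t-1}\|_{s_t}^2-\gamma\|e_{t-1}\|_\rho^2 .$$
The indices are nonincreasing, so this telescopes. It gives $\|e_t\|_{s_t}\le1$ and $\gamma\sum_t\|e_{t-1}\|_\rho^2\le1$.

For a signed measure $\nu$, write $[\nu]_s=\|(A_s+T^{-1})^{-1/2}L^{-2s}\nu\|_s$. Set
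$$Z^2=\sum_{j=1}^J[\zeta]_{\sigma_j/2}^2+\sum_{t=1}^T[e_{t-1}\eta]_{s_t}^2 .$$
The $e_t$ are deterministic, so each term is the squared norm of an average of centered i.i.d. vectors. Lemma F.1 gives
$$\mathbb EZ^2\lesssim\frac{\mathcal N}n\Big(1+\sum_t\|e_{t-1}\|_\rho^2\Big)\lesssim\frac{\mathcal N}n .$$

For $0\le a\le1/\gamma$ and $0\le i<T$, we have
$$(a+T^{-1})\,\gamma\sum_{l<T}(1-\gamma a)^l\le2,\qquad (a+T^{-1})\,\gamma(1-\gamma a)^i\le\frac2{i+1}.\tag{C.2}$$
Unroll (A.2) within a stage of index $s$ that starts from time $t_0$. By (C.1) and (C.2),
$$|h_t|_s\le|h_{t_0}|_s+C[\zeta]_s+C\sum_{l=t_0+1}^t\frac{[e_{l-1}\eta]_s}{t-l+1}\le|h_{t_0}|_s+C'Z,$$
where the last step is the Cauchy–Schwarz inequality. There are $J$ stages, and passing to the next norm costs nothing. ∎

## D Error Bounds for SGD along Hilbert Scales

### D.1 Bounding the SGD Variance

**Proposition D.1.** We have $\mathbb E[\mathbf 1_\Omega\|\bar\mu\|_\rho^2]\lesssim\mathcal N/n$.

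*Proof.* Condition on a sample in $\Omega$. We have
$$\mu_t=(I-\gamma\hat A_{s_t})\mu_{t-1}+\gamma\xi_t,$$
where $\xi_t$ is the full gradient at $f_{t-1}$ minus its mini-batch version. The $\xi_t$ are martingale differences.

Put $V=1+\max_t\mathbb E'\|f_t\|_\infty^2$, which is finite. Since $|y_i|\le1+\kappa$, the covariance of $\xi_t$ in $H^{s_t}$ satisfies
$$\mathbb E'[\xi_t\otimes\xi_t]\preceq\frac1{bn}\sum_i\mathbb E'\big(f_{t-1}(x_i)-y_i\big)^2\,K_{x_i}^{s_t}\otimes K_{x_i}^{s_t}\preceq\frac{CV}b\hat A_{s_t}.$$
Within a stage of index $s$ starting from $t_0$, orthogonality and (C.2) give
$$\mathbb E'\|\mu_t\|_s^2\le\mathbb E'\|\mu_{t_0}\|_s^2+\frac{CV}b\operatorname{tr}\big[\hat A_s(\hat A_s+T^{-1})^{-1}\big].$$
The trace is $\lesssim\mathcal N$ by Lemma F.1. Summing over the stages yields
$$\mathbb E'\|\mu_t\|_{s_t}^2\lesssim V\mathcal N/b\qquad\text{for all }t.\tag{D.1}$$

By (A.1), Proposition C.3 and $\|\cdot\|_\infty\le\kappa\|\cdot\|_{s_t}$, we obtain $V\lesssim1+TZ^2+V\mathcal N/b$. Here $\mathcal N/b\le T^2/n\to0$. Therefore $V\lesssim1+TZ^2$, and $\mathbb E[\mathbf 1_\Omega V]\lesssim1$.

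Now let $s$ and $t_0$ belong to the last stage. Then
$$\bar\mu=R(\hat A_s)\mu_{t_0}+\sum_{l>t_0}G_l(\hat A_s)\xi_l,$$
where
$$R(a)=\sum_{t>T/2}\pi_t(1-\gamma a)^{t-t_0},\qquad G_l(a)=\gamma\sum_{t\ge l}\pi_t(1-\gamma a)^{t-l}.$$
We have $\pi_t\le2/T$, and $t-t_0\ge\lfloor T/(2J)\rfloor$ for $t>T/2$. Hence (C.2) gives
$$(a+T^{-1})R(a)^2\lesssim1/T,\qquad (a+T^{-1})G_l(a)\le4/T.$$
Orthogonality, (D.1) and the trace bound now give $\mathbb E'|\bar\mu|_s^2\lesssim V\mathcal N/(bT)$. Since $bT\ge n$, the claim follows. ∎

### D.2 Final Bounds

*Proof of Theorem 4.2.* On $\Omega$, combine (A.1) with Propositions C.2, C.3 and D.1.

It remains to treat $\Omega^c$. The linear part of each step (4.1) is a contraction on $H^{s_t}$, the inhomogeneous part is bounded, and the indices do not increase. Thus $\|f_t\|_{s_t}\lesssim t$ always holds. The contribution of $\Omega^c$ is therefore $\lesssim T^2\,\mathbb P(\Omega^c)$, which is $O(1/n)$ by Lemma F.1. ∎

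## E Lower Bounds for Arbitrary Schedules

In this section, constants do not depend on the schedule. We identify functions and measures with their sequences of Fourier coefficients. Inequalities and absolute values are taken coefficientwise, and $*$ denotes convolution on $\mathbb Z^d$. An integer $k$ also denotes the vector $(k,0,\dots,0)$.

### E.1 Lacunary Distributions

Put
$$v(k)=\big(1+\log(1+|k|/n)\big)^{1/2},\qquad \|g\|_W=\sum_kv(k)|g[k]|.$$
Since $v(k+k')\le v(k)v(k')$, the norm $\|\cdot\|_W$ is submultiplicative under convolution.

Let $(a_m)_{m\ge1}$ be nonnegative numbers with
$$\sum_ma_mv(2^m)\le1/200.\tag{E.1}$$
Writing $x^{(1)}$ for the first coordinate, define
$$w(x)=2\sum_ma_m2^{-\beta m}\cos(2^mx^{(1)}),\qquad f_\rho(x)=2\sum_ma_m\langle2^m\rangle^{-r}\cos(2^mx^{(1)}).$$
Let $p=1-w$, and let the noise be an independent uniform random sign. With $\epsilon_0=1/100$, we have $\|w\|_W,\|f_\rho\|_W\le\epsilon_0$. Truncating the series for $w$ verifies Assumption 2.1, and $\|f_\rho\|_r^2=2\sum_ma_m^2\le1$. So this distribution belongs to $\mathcal P$.

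With $\lambda_t(k)=\gamma_t\langle k\rangle^{-2s_t}\in[0,1]$, the recursions for $e_t$ and $h_t$ read
$$e_t[k]=(1-\lambda_t(k))\,e_{t-1}[k]+\lambda_t(k)\,(w*e_{t-1})[k],\tag{E.2}$$
$$h_t[k]=(1-\lambda_t(k))\,h_{t-1}[k]+\lambda_t(k)\,F_{t-1}[k],\qquad F_t=\zeta+w*h_t+\eta*(e_t-h_t).\tag{E.3}$$

All coefficients in (E.2) are nonnegative. The sequence $\mathfrak m=\sum_{i\ge0}w^{*i}*f_\rho$ satisfies $\mathfrak m=f_\rho+w*\mathfrak m$ and $\|\mathfrak m\|_W\le2\epsilon_0$. By induction, every schedule satisfies
$$0\le e_t\le\mathfrak m,\qquad e_t[k]=0\ \text{ if }k^{(1)}\text{ is odd}.\tag{E.4}$$

By (E.3), $h_t[k]$ equals $\Theta_t(k)$ times a convex combination of $F_0[k],\dots,F_{t-1}[k]$, where
$$\Theta_t(k)=1-\prod_{l\le t}(1-\lambda_l(k))\le\min\{1,T\langle k\rangle^{-2s_\circ}\}.\tag{E.5}$$

### E.2 Bounding the Approximation Error

**Proposition E.1 (Transport of Error).** Let $0\le U_0\le\dots\le U_q$, $\nu_1,\dots,\nu_q\in[0,r]$ and $t_*\le T$. Suppose that:

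1. for all $1\le l\le q$ and all $t$, either $2s_tU_{l-1}\ge1$ or $2s_t\le\nu_l$;
2. $\sum_{t\le t_*}\gamma_tT^{-2s_tU_q}\le1$.

Put $m_l=\lceil U_l\log_2T\rceil+1$ and $k_l=2^{m_0}+\dots+2^{m_l}$. Then for all $t\le t_*$,
$$\sum_{l=0}^qe_t[k_l]\ge c\,T^{-\chi}\prod_{l=0}^qa_{m_l},\qquad \chi=rU_0+\sum_{l=1}^q\big[\nu_l(U_l-U_{l-1})+\beta U_l\big],$$
where $c>0$ depends only on $q$, $r$ and $\beta$.

*Proof.* We have $2T^{U_l}\le2^{m_l}\le\langle k_l\rangle\le5(q+1)T^{U_l}$ and $w[k_l-k_{l-1}]=a_{m_l}2^{-\beta m_l}$. Define weights in $[0,1]$ by
$$c_q=1,\qquad c_{l-1}=c_l\,w[k_l-k_{l-1}]\Big(\frac{\langle k_{l-1}\rangle}{\langle k_l\rangle}\Big)^{\nu_l}.$$
We show that $S_t=\sum_lc_le_t[k_l]$ can decrease only by a constant factor.

Insert (E.2) into $S_t$. By nonnegativity, we may drop all convolution terms except the transfers from $k_{l-1}$ to $k_l$. The coefficient of $e_{t-1}[k_{l-1}]$ is then
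$$c_{l-1}\big(1-\lambda_t(k_{l-1})\big)+c_l\,w[k_l-k_{l-1}]\,\lambda_t(k_{l-1})\Big(\frac{\langle k_{l-1}\rangle}{\langle k_l\rangle}\Big)^{2s_t}.$$
If $2s_t\le\nu_l$, this is at least $c_{l-1}$. Otherwise, hypothesis 1 gives $\lambda_t(k_{l-1})\le1/T$, and it is at least $(1-1/T)c_{l-1}$. The coefficient of $e_{t-1}[k_q]$ is $1-\lambda_t(k_q)$. Hence
$$S_t\ge(1-1/T)\big(1-\lambda_t(k_q)\big)S_{t-1}.$$

Since $\langle k_q\rangle\ge2T^{U_q}$ and $2s_t>1$, hypothesis 2 gives $\sum_{t\le t_*}\lambda_t(k_q)\le1/2$. Also $(1-1/T)^T\geq1/4$. For $t\le t_*$, we conclude that
$$\sum_le_t[k_l]\ge S_t\ge S_0/8\ge c_0\,a_{m_0}\langle k_0\rangle^{-r}/8 .$$
The bounds on $\langle k_l\rangle$ and $2^{m_l}$ turn this into the claim. ∎

### E.3 Bounding the Estimation Error

**Proposition E.2.** Let $\mathcal K\subset\mathbb Z^d$ be finite and nonempty. For $n$ sufficiently large, uniformly in $\mathcal K$ and in the sequence $(a_m)$ satisfying (E.1), there is an event of probability at least $1/20$ on which all schedules of length $T$ satisfy
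$$|\bar h[k]|\lesssim v(k)\sqrt{\frac{\log n}n}\quad\text{for all }k,\qquad \sum_{k\in\mathcal K}|\bar h[k]|^2\ge\frac{|\mathcal K|}{8n}\min_{k\in\mathcal K}\bar\Theta(k)^2 .$$

*Proof.* Let $\varrho=C_0\sqrt{(\log n)/n}$ with $C_0^2=4(d+1)$. Let $\Omega'$ be the event that $|\eta|\le\varrho v$ and $|\zeta|\le\varrho v$. Hoeffding's inequality, applied to real and imaginary parts, gives
$$1-\mathbb P(\Omega')\le8\sum_kn^{-(d+1)v(k)^2}\le8n^{-d-1}\sum_k(1+|k|/n)^{-d-1}\lesssim1/n .$$

Put $D[k]=2\varrho\,v(k)\min\{1,T\langle k\rangle^{-2s_\circ}\}$. Then $\|D\|_W\lesssim\varrho T\to0$, so we may assume $\|D\|_W\le\epsilon_0$. We claim that $|h_t|\le D$ on $\Omega'$. If this holds for all $l<t$, then (E.4) and submultiplicativity give
$$|F_l|\le\varrho v\,\big(1+2\|w\|_W+\|\mathfrak m\|_W+\|D\|_W\big)\le2\varrho v .$$
By (E.5), the claim then holds at time $t$. This proves the first assertion.

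For the second, define the bounded random sequences
$$Y=|\eta|*(\mathfrak m+D),\qquad \Lambda=\sum_{i\ge0}w^{*i}*(|\zeta|+Y),\qquad G=Y+w*\Lambda .$$
They do not depend on the schedule, and $\Lambda=|\zeta|+G$. On $\Omega'$, induction in (E.3) gives $|h_t|\le\Lambda$ and $|F_t-\zeta|\le G$. Consequently,
$$|\bar h[k]|\ge\bar\Theta(k)\big(|\zeta[k]|-G[k]\big)_+ .\tag{E.6}$$

Each of $\eta[k]$ and $\zeta[k]$ has root mean square at most $n^{-1/2}$. By Minkowski's inequality, the root mean squares of $Y[k]$, $\Lambda[k]$ and $G[k]$ are at most $3\epsilon_0n^{-1/2}$, $2n^{-1/2}$ and $5\epsilon_0n^{-1/2}$, respectively. Markov's inequality gives
$$\mathbb P\Big(\sum_{k\in\mathcal K}G[k]^2>\frac{|\mathcal K|}{8n}\Big)\le200\epsilon_0^2=\frac1{50}.$$
Since the noise consists of random signs, $\mathbb E|\zeta[k]|^2=1/n$ and $\mathbb E|\zeta[k]|^4\le3/n^2$. The Cauchy–Schwarz and Paley–Zygmund inequalities give
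$$\mathbb P\Big(\sum_{k\in\mathcal K}|\zeta[k]|^2\ge\frac{|\mathcal K|}{2n}\Big)\ge\frac1{12}.$$

Thus, with probability at least $\frac1{12}-\frac1{50}-o(1)\geq\frac1{20}$, the event $\Omega'$ holds and
$$\|(|\zeta|-G)_+\|_{\ell^2(\mathcal K)}\ge\|\zeta\|_{\ell^2(\mathcal K)}-\|G\|_{\ell^2(\mathcal K)}\geq\sqrt{|\mathcal K|/(8n)}.$$
Now apply (E.6). ∎

### E.4 Final Bounds

*Proof of Theorem 4.3.* By Jensen's inequality and $p\ge1/2$,
$$\mathbb E'\|\bar f-f_\rho\|_\rho^2\ge\tfrac12\|\bar h-\bar e\|^2.\tag{E.7}$$
Write $\alpha=\alpha_J(\tau)$, and put
$$u_*=\frac{1-\alpha}{d\tau},\qquad \bar u=\min\Big\{u_*,\frac1{2s_\circ}\Big\}.$$
By (4.2), we have $u_*\ge1/r$, and in particular $\alpha<1$.

Every ladder of finite length $J'\le J$ with $u_{J'}\le\bar u$ satisfies
$$2\tau\phi_{J'}\le\alpha.\tag{E.8}$$
If $u_{J'}<u_*$, this follows from (4.2), because $1-d\tau u_{J'}>\alpha$. If $u_{J'}=u_*>1/r$, it follows by continuity of $\phi_{J'}$. If $u_*=1/r$, then $2\tau\phi_{J'}\le2\tau\le1-d\tau/r=\alpha$, since $\tau\le\tau_0$.

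We work on the event of Proposition E.2 for
$$\mathcal K=\{k:\ \langle k\rangle\le T^{u_*},\ k^{(1)}\text{ odd}\},\qquad |\mathcal K|\gtrsim n^{1-\alpha}.$$
Given a schedule, let $t_*\in\{0,\dots,T\}$ be the last time with $\sum_{t\le t_*}\gamma_tT^{-2s_tu_*}\le1$.

*Case 1: $\sum_{t>t_*}\pi_t\ge1/2$.* For $k\in\mathcal K$, we have $\bar\Theta(k)\ge(1-e^{-1})/2$, and $\bar e[k]=0$ by (E.4). Proposition E.2 gives $\|\bar h-\bar e\|^2\gtrsim n^{-\alpha}$.

*Case 2: $\sum_{t\le t_*}\pi_t>1/2$.* We construct data for Proposition E.1. For any ladder of length $J'$, unrolling (3.1) yields indices $0\le i_0<\dots<i_q=J'$ such that, with $U_l=u_{i_l}$,
$$\phi_{J'}=rU_0+\sum_{l=1}^q\Big[\frac{U_l-U_{l-1}}{u_{i_{l-1}+1}}+\beta U_l\Big].$$
If $u_1=1/r$, we can and do take $i_0\ge1$, because the option $i=0$ in (3.1) is then at least $ru_j$.

Suppose first that $J$ is finite. Project the values of $1/(2s_t)$ onto the interval $[1/r,u_*]$ and sort them. This gives a ladder of length $J'\le J$ with $u_{J'}\le\bar u$. Put $\nu_l=1/u_{i_{l-1}+1}$.

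No value $1/(2s_t)$ lies in an interval $(u_i,u_{i+1})$ with $i\ge1$. If $u_1>1/r$, none lies in $(0,u_1)$ either. This is hypothesis 1. Next, either $U_q=u_*$, or $2s_tU_q\ge1$ for all $t$. In both cases, hypothesis 2 holds. By (E.8), $2\tau\chi\le\alpha$.

If $J=\infty$, take instead a ladder of length $J'\geq2$ whose orders are equally spaced from $r$ to $1/\bar u$. Put $\nu_l=1/U_{l-1}$, which makes hypothesis 1 trivial. Hypothesis 2 holds because $U_q$ equals $u_*$ or $1/(2s_\circ)$. Consecutive orders differ by at most $r/(J'-1)$, so
$$\chi\le\phi_{J'}+\frac{r\bar u}{J'-1}.$$
For a sufficiently large fixed $J'$, (E.8) gives $2\tau\chi\le\alpha+\epsilon/2$.

In either situation, $q$ is bounded and $U_q<1$. Hence $k_l\le n$ and $v(k_l)\le2$. Propositions E.1 and E.2, together with $e_t\ge0$ for $t>t_*$, give
$$\sqrt{q+1}\,\|\bar h-\bar e\|\ \ge\ \sum_{l=0}^q\big(\bar e[k_l]-|\bar h[k_l]|\big)\ \ge\ \frac c2\,T^{-\chi}\prod_{l=0}^qa_{m_l}-C\sqrt{\frac{\log n}n}.\tag{E.9}$$

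*Proof of (a).* The schedule is fixed, so the distribution may depend on it. In Case 1, take all $a_m=0$. In Case 2, take $a_m=1/(400(J+1))$ for $m\in\{m_0,\dots,m_q\}$ and $a_m=0$ otherwise. Then (E.1) holds. Since $\alpha<1$, the right side of (E.9) is $\gtrsim n^{-\alpha/2}$. Taking expectations in (E.7) proves the claim.

*Proof of (b).* Let $\rho^*$ be given by $a_m=10^{-3}m^{-2}$. Since $v(2^m)\le\sqrt{m+2}$ and $\sum_mm^{-2}\sqrt{m+2}<5$, condition (E.1) holds for every $n$. Neither $\rho^*$ nor $\mathcal K$ depends on the schedule, so one event serves all schedules.

We may assume $\epsilon<1-\alpha$. Since $m_l\lesssim\log n$, the first term on the right side of (E.9) is at least $(\log n)^{-C}n^{-\alpha/2-\epsilon/4}$, and it dominates the second. In both cases, the right side of (E.7) is at least $n^{-\alpha-\epsilon}$ for large $n$. ∎

## F Additional Results

### F.1 Supplementary Material for Sections 3 and 4

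**Repeated entries.** If $u_i=u_{i+1}$, then (3.1) gives $\phi_{i+1}=\phi_i$. For $j>i+1$, the option $i$ in (3.1) is no smaller than the option $i+1$. So one of the two entries can be deleted without changing the remaining values.

**Example 3.2.** Let $\beta=0$ and $\psi_j=\sum_{l=1}^j(u_l-u_{l-1})/u_l$. For $i<j$,
$$\psi_i+(u_j-u_i)/u_{i+1}\ge\psi_j,$$
with equality for $i=j-1$. Also $ru_j\ge u_j/u_1\ge\psi_j$. By induction, $\phi_j=\psi_j$, so
$$\phi_J=J-\sum_{l=2}^Ju_{l-1}/u_l .$$
The product of these $J-1$ ratios is $u_1/u_J\ge1/\theta$. The inequality of arithmetic and geometric means gives the stated maximum, attained by the geometric ladder with $u_1=1/r$. Letting $J\to\infty$ gives $1+\log\theta$.

**Example 3.3.** Put $\sigma_0=\infty$. A ladder with $\sigma_J=\sigma$ satisfies $\phi_J=ru_J$ if and only if
$$(r-\sigma_{i+1})(1-\sigma/\sigma_i)\le\beta\qquad\text{for }0\le i<J.\tag{F.1}$$
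Necessity follows from (3.1) and $\phi_i\le ru_i$. Conversely, (F.1) implies $(r-\sigma_{i+1})(u_j-u_i)\le\beta u_j$ for all $i<j\le J$, and then $\phi_j=ru_j$ by induction.

Assume $\phi_J=ru_J$. The right side of (3.2) is nondecreasing in $J$, so we may delete repeated entries and suppose that the ladder is strictly increasing. If $\beta=0$, then (F.1) with $i=J-1$ gives $r\le\sigma$, as required. If $\beta>0$, put
$$z_i=\frac{\sigma_i-\sigma}{\sqrt{\sigma\beta}},\qquad 2c=\frac{r-\sigma-\beta}{\sqrt{\sigma\beta}}.$$
Then (F.1) becomes
$$z_{i+1}\ge2c-1/z_i,\qquad z_0=\infty,\quad z_J=0 .$$
The numbers $z_i^*=\sin((i+1)\vartheta)/\sin(i\vartheta)$ decrease from $z_0^*=\infty$ to $z_J^*=0$ and satisfy $z_{i+1}^*=2\cos\vartheta-1/z_i^*$. If $c>\cos\vartheta$, induction gives $z_i>z_i^*$ for $1\le i\le J$, which contradicts $z_J=0$. This proves (3.2).

Conversely, assume (3.2), and let $r^*\geq r$ be its right side. The orders $\sigma+\sqrt{\sigma\beta}\,z_j^*$ satisfy (F.1) with equality when $r$ is replaced by $r^*$. Returning to $r$ and truncating the orders at $r$ does not increase either of the two nonnegative factors in (F.1). So the orders (3.3) satisfy (F.1).

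For (3.4), the case $u=1/r$ is clear. Otherwise, let $u'=\sqrt{u/r}\in(1/r,u)$, and let $i\ge0$ be the last index with $u_i\le u'$. Then $u_{i+1}>u'$, and
$$\phi_J\le ru_i+\frac{u-u_i}{u'}+\beta u\le ru'+\frac{u-u'}{u'}+\beta u=2\sqrt{ru}-1+\beta u .$$

*Proof of Corollary 4.4.* For finite $J$, apply Theorem 4.2 to a ladder attaining (4.2), after deleting repetitions, and combine it with Theorem 4.3(a). For $J=\infty$, use $\mathcal R_\infty\le\mathcal R_J$, $\alpha_\infty=\sup_J\alpha_J$ and Theorem 4.3(b). ∎

*Proof of Corollary 4.5.* Note that $2s_\circ\le\Sigma_J\le r$. For (a), Example 3.3 gives $\phi_J=r/\Sigma_J$. With $\tau=\tau_J$, both terms in Theorem 4.2 are of order $n^{-2\tau_0}$. The convergence $\tau_J\downarrow\tau_\infty$ follows from (3.2).

For (b), suppose $\alpha_J(\tau)\ge2\tau_0$. Since $\Phi_J(u)\le ru$, any maximizing sequence in (4.2) converges to $u=1/\sigma$, where $\sigma=\tau(2r+d)$, and $\Phi_J$ tends to $ru$ along it. In particular, $\sigma\ge2s_\circ$.

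For finite $J$, the supremum is attained, so $\Phi_J(u)=ru$ and (3.2) holds. For $J=\infty$, (3.4) gives $ru\le2\sqrt{ru}-1+\beta u$. This says $(\sqrt r-\sqrt\sigma)^2\le\beta$, which implies (3.2) with $\vartheta=0$. In both cases $\sigma\ge\Sigma_J$, that is, $\tau\ge\tau_J$. ∎

*Proof of Corollary 4.6.* For $\beta=0$, condition (3.2) reads $r\le\sigma$, so $\tau_J=\tau_0$. Now insert Example 3.2 into (4.2). For $J=1$, the choice $u=1/r$ gives the maximum $2\tau$. For $J=\infty$, the first term increases in $\theta=ru$, the second decreases, and they meet at $\theta_\tau$. ∎

### F.2 Probabilistic Bounds

**Lemma F.1.** In the setting of Appendix C, let $s=\sigma_j/2$ and $\psi_x=(A_s+T^{-1})^{-1/2}K_x^s$. Then
$$\sup_x\|\psi_x\|_s^2\lesssim\mathcal N,\qquad \mathbb P(\Omega^c)\le J\exp(-cn^{1-2\tau_0}).$$
On $\Omega$, we also have $\operatorname{tr}[\hat A_s(\hat A_s+T^{-1})^{-1}]\lesssim\mathcal N$.

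*Proof.* By the Cauchy–Schwarz inequality in Fourier space,
$$\|\psi_x\|_s^2=\sup_{g\ne0}\frac{g(x)^2}{\|g\|_\rho^2+T^{-1}\|g\|_s^2}\le\sum_k\frac1{B^{-1}+T^{-1}\langle k\rangle^{2s}}\lesssim T^{d/(2s)}\le\mathcal N .$$

Let $X$ be the Hilbert–Schmidt norm of $\frac1n\sum_i\psi_{x_i}\otimes\psi_{x_i}-\mathbb E[\psi_x\otimes\psi_x]$. Then (C.1) holds whenever $X\le1/2$. We have $\mathbb EX\lesssim\mathcal N/\sqrt n\to0$, and changing one sample point changes $X$ by at most $C\mathcal N/n$. The bounded differences inequality gives
$$\mathbb P(X>1/2)\le\exp(-cn/\mathcal N^2).$$
Since $\mathcal N\le2n^{\tau_0}$, a union bound over the stages proves the second claim.

Finally, on $\Omega$, the trace equals $\frac1n\sum_i\|(\hat A_s+T^{-1})^{-1/2}K^s_{x_i}\|_s^2$, which is at most $2\sup_x\|\psi_x\|_s^2$. ∎
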